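# Higher order asymptotic analysis: characterizations and sharp growth rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán, Hadjisavvas and Lara showed that $v$ is a second order asymptotic direction of a convex set $K\subseteq\mathbb R^n$ at $u$ exactly when, for $x\in\operatorname{ri}K$ and each $s>0$, the point $x+tu+sv$ lies in $K$ for all large $t$. We extend this characterization to every order and study how large the parameters have to be. For an arbitrary convex set, one growth function serves, up to constants, all chains of asymptotic directions of a given order if and only if these chains form an $F_\sigma$ set. This can fail at order two in $\mathbb R^3$. If the relative boundary of $K$ lies in the union of an algebraic hypersurface of degree $d$ and finitely many hyperplanes, then every chain is followed by a polynomial curve in $K$ of degree at most $0!+1!+\dots+(d-1)!$, whatever the order and the dimension. This bound is attained, and the optimal bound for each order is also found. We deduce single limit formulas for asymptotic functions of convex functions and, when the epigraph has such a boundary, sharp rates of approach to the infimum.

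**Key words.** Asymptotic cone; second order asymptotic cone; higher order asymptotic direction; asymptotic function; convex semialgebraic set; polynomial curve.

## 1 Introduction

Asymptotic directions, which go back to Steinitz [12], record the leading term of a sequence that escapes to infinity inside a set; see [1, 11]. Hadjisavvas and Luc [7] introduced second order directions, which record the next term. The convex case was settled by Flores-Bazán, Hadjisavvas and Lara [4, Proposition 3.4]: if $K\subseteq\mathbb R^n$ is convex and $x\in\operatorname{ri}K$, then $u\in K^\infty$ and $v\in K^{\infty2}[u]$ if and only if

$$\text{for every } s>0 \text{ there is } \bar t>0 \text{ such that } x+tu+sv\in K \text{ for all } t>\bar t. \tag{1}$$

Applications to optimization may be found in [5, 7].

Condition (1) stops at the second term, and it gives no information on the size of $\bar t$. At first order, an asymptotic direction is witnessed by a half-line in $K$. It is natural to ask which curves take the place of half-lines at higher orders. We therefore consider chains $(u_1,\dots,u_k)$ of successive asymptotic directions. For convex $K$, these are the tuples for which $x+t_1u_1+\dots+t_ku_k\in K$ as soon as each $t_j$ is large enough in terms of $t_{j+1}$ (Theorem 3.4). Our main results quantify the words "large enough".

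The first one holds for all convex sets. A condition $t_j\ge C\varphi(t_{j+1})$, with one function $\varphi$ and a constant $C$ depending on the chain, suffices for all chains of order $k$ if and only if they form an $F_\sigma$ set (Theorem 3.5). There is a closed convex set in $\mathbb R^3$ for which no function $\varphi$ works in (1).

The second one concerns convex sets whose relative boundary is covered by a hypersurface of degree $d$ and finitely many hyperplanes. Every chain of order $k$ is then followed by a polynomial curve

$$x+c_1s^{w_1}u_1+\dots+c_{k-1}s^{w_{k-1}}u_{k-1}+c_ks\,u_k,\qquad s\ge1,$$

contained in $K$, whose degree is at most

$$D(d,k)=\frac{(d-1)!+(d-2)!+\dots+(d-k)!}{(d-k)!}\quad\text{if }k\le d,\qquad D(d,k)=D(d,d)\quad\text{if }k>d \tag{2}$$

(Theorem 3.10). The bound is attained for all $d$ and $k$ (Proposition 3.11). Its largest value, $D(d,d)=0!+1!+\dots+(d-1)!$, depends on neither the order nor the dimension, and it remains valid for linear images of such sets.

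Chains are the sequences of dominant directions in the astral space of Dudík, Schapire and Telgarsky [3]. The lexicographic description by linear forms, and the observation that relative speeds matter, are found there. We make no claim of novelty for the equivalence of (a), (b) and (c) in Theorem 3.4. The closest quantitative work is that of Pataki and Touzov [10] on strictly feasible semidefinite programs. Starting from Khachiyan's system $y_j\ge y_{j+1}^2$, they choose large variables one after another along a facial reduction sequence, and prove lower bounds $y_j\ge c\,y_{j+1}^{\alpha_j}$ with $1<\alpha_j\le2$. We need no matrix representation, and the worst growth turns out to be factorial in $d$. Effective curve selection [2] applies without convexity, but its bounds depend on the dimension. Escape rates under a prescribed expansion at infinity are studied in [9].

Two classical ideas enter the proofs. One is the dominance of a vertex monomial of a polynomial [6, Chapter 6]. The other is the link between $\sigma$-compactness and eventual domination of functions [8].

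Section 2 fixes the definitions. Section 3 treats asymptotic cones, first for general convex sets and then for those with algebraic boundary. Section 4 applies the results to asymptotic functions and to minimization.

## 2 Basic definitions

All sets are nonempty subsets of finite dimensional Euclidean spaces. We write $\overline K$, $\operatorname{ri}K$ and $\operatorname{aff}K$ for the closure, relative interior and affine hull of $K$. The relative boundary is $\overline K\setminus\operatorname{ri}K$. The asymptotic cone $K^\infty$ consists of all limits of sequences $x_r/t_r$ with $x_r\in K$ and $t_r\to+\infty$. The barrier cone $\operatorname{bar}K$ consists of all $y$ such that $\langle y,\cdot\rangle$ is bounded above on $K$.

Let $K$ be convex. We use the following facts from [11, Sections 6, 8 and 14]. The cone $K^\infty$ is the polar of $\operatorname{bar}K$, and

$$\operatorname{ri}K+\mathbb R_+u\subseteq\operatorname{ri}K\qquad\text{for all }u\in K^\infty. \tag{3}$$

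Also, $\operatorname{ri}(AK)=A(\operatorname{ri}K)$ for a linear map $A$, and $\operatorname{ri}(K+L)=\operatorname{ri}K+L$ for a subspace $L$. Given $x,x'\in\operatorname{ri}K$, we can write $x=(1-\theta)x''+\theta x'$ with $x''\in\operatorname{ri}K$ and $0<\theta<1$. For this $\theta$,

$$x'+y\in K\ \Longrightarrow\ x+\theta y\in\operatorname{ri}K. \tag{4}$$

For $U=(u_1,\dots,u_k)\in(\mathbb R^n)^k$ and $t\in\mathbb R^k$, put $Ut=\sum_j t_ju_j$. Put also $L_j=L_j(U)=\operatorname{span}\{u_1,\dots,u_j\}$, with $L_0=\{0\}$.

**Definition 2.1** *The tuple $U$ is a chain of order $k$ of $K$ if there are $x_r\in K$ and $t^r\in\,]0,+\infty[^k$ such that*

$$t_k^r\to+\infty,\qquad \frac{t_j^r}{t_{j+1}^r}\to+\infty\quad(j<k),\qquad \frac{x_r-Ut^r}{t_k^r}\to0.$$

*The asymptotic cone of order $k$, denoted by $K^{\infty k}[u_1,\dots,u_{k-1}]$, is the set of vectors $u_k$ for which $U$ is a chain.*

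For $k=1$ this is $K^\infty$. For $k=2$ it is the cone $K^{\infty2}[u_1]$ of [4, 7].

**Definition 2.2** *A growth function is a continuous nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(s)\ge s$. Let $K$ be convex and fix $x\in\operatorname{ri}K$. We say that $\varphi$ controls $U$ if there is $C\ge1$ such that $x+Ut\in\operatorname{ri}K$ for all $t$ in*

$$H(\varphi,C)=\{t\in\mathbb R^k:\ t_k\ge C,\ \ t_j\ge C\varphi(t_{j+1})\ \text{ for } j<k\}.$$

**Definition 2.3** *A finite family of polynomials bounds the convex set $K$ if none of them vanishes identically on $\operatorname{aff}K$, and each relative boundary point of $K$ is a zero of at least one of them. For $d\ge1$, we say that $K$ has degree at most $d$ if it is bounded by one polynomial of degree at most $d$ together with finitely many affine functions.*

For example, a convex set defined by finitely many polynomial inequalities, not all affine, has degree at most the sum of the degrees of the nonaffine ones. The polynomials themselves need not be convex.

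The numbers (2) satisfy $D(d,1)=1$ and $D(d,k+1)=(d-k)D(d,k)+1$ for $k<d$. Hence they are nondecreasing in $k$. One has $D(d,2)=d$, and $D(d,d)=1,2,4,10,34,154$ for $d=1,\dots,6$.

## 3 Higher order asymptotic cones

We begin with two facts that do not involve convexity. We then characterize the chains of a convex set, and finally determine the optimal exponents when the boundary is algebraic.

### 3.1 Preliminary results

**Proposition 3.1** *Let $K\subseteq\mathbb R^n$ and $U\in(\mathbb R^n)^k$.*

(a) *If $U$ is a chain of $K$, then $u_j\in(K+L_{j-1})^\infty$ for $j=1,\dots,k$.*

(b) *Let $x\in\mathbb R^n$. Suppose that for every $M\ge1$ there is $t$ with $t_k\ge M$, $t_j\ge Mt_{j+1}$ for $j<k$, and $x+Ut\in\overline K$. Then $U$ is a chain of $K$.*

**Proof.** (a) The point $x_r-\sum_{i<j}t_i^ru_i$ belongs to $K+L_{j-1}$, and its quotient by $t_j^r$ tends to $u_j$.

(b) Let $t^r$ correspond to $M=r$, and take $x_r\in K$ at distance at most $1$ from $x+Ut^r$. ■

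To a vector $t\in\,]0,+\infty[^k$ we associate the ratios $\rho_j=t_j/t_{j+1}$, where $t_{k+1}=1$. Thus $t_j=\rho_j\cdots\rho_k$. Exponents of monomials are ordered lexicographically, the first coordinate being the most significant.

**Lemma 3.2** *Let $q\ne0$ be a real polynomial in $t_1,\dots,t_k$ of degree at most $d$. Let $a$ be its largest exponent, and put $m_l=d-(a_1+\dots+a_l)$. If $C\ge1$ is large enough, then $q(t)\ne0$ whenever*

$$\rho_j\ge C\ \text{ for all } j,\qquad\quad \rho_j\ge C\prod_{l>j}\rho_l^{m_l}\ \text{ for all } j \text{ with } a_j\ge1. \tag{5}$$

**Proof.** Write $q=\sum_b q_bt^b$, and note that $t^b=\prod_l\rho_l^{b_1+\dots+b_l}$. Let $b\ne a$ be an exponent of $q$, and let $j$ be the first index at which $b$ and $a$ differ. Then $b_j<a_j$, so $a_j\ge1$.

The exponent of $\rho_l$ in $t^b/t^a$ is $0$ for $l<j$, at most $-1$ for $l=j$, and at most $m_l$ for $l>j$. Hence (5) gives $t^b/t^a\le1/C$. It suffices to take $C>\sum_{b\ne a}|q_b|/|q_a|$. ■

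### 3.2 The case of convex sets

The next lemma is uniform with respect to the chain. This will be needed for Theorem 3.5.

**Lemma 3.3** *Let $K$ be convex and $x\in\operatorname{ri}K$. Let $\mathcal A\subseteq(\mathbb R^n)^k$ be a compact set of tuples satisfying $u_j\in(K+L_{j-1})^\infty$ for all $j$. Then there is a growth function $\varphi$ such that $x+Ut\in\operatorname{ri}K$ whenever $U\in\mathcal A$, $t_k\ge0$ and $t_j\ge\varphi(t_{j+1})$ for $j<k$.*

**Proof.** By induction on $j$, all the vectors $u_j$ are parallel to $\operatorname{aff}K$. Put $K_j(U)=\operatorname{ri}K+L_j(U)$. Applying (3) to $K+L_{j-1}$, we get

$$K_{j-1}(U)+\mathbb R_+u_j\subseteq K_{j-1}(U). \tag{6}$$

We prove by downward induction on $j$ that there is a growth function $\varphi_j$ such that

$$x+\sum_{i=j}^kt_iu_i\in K_{j-1}(U)\quad\text{if } U\in\mathcal A,\ t_k\ge0,\ t_i\ge\varphi_j(t_{i+1})\ \ (j\le i<k). \tag{7}$$

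For $j=k$ this follows from (6), with any $\varphi_k$.

Suppose that $\varphi_{j+1}$ has been found. For an integer $R\ge1$, let $Z_R$ be the set of all $(U,t_{j+1},\dots,t_k)$ that satisfy the conditions in (7) for $j+1$ and have $t_{j+1}\le R$. This set is compact. At each of its points, $y=x+\sum_{i>j}t_iu_i$ belongs to $K_j(U)=K_{j-1}(U)+\mathbb Ru_j$. Therefore the sets

$$W_\lambda=\{(U,t_{j+1},\dots,t_k)\in Z_R:\ y+\lambda u_j\in K_{j-1}(U)\},\qquad\lambda\in\mathbb R,$$

cover $Z_R$. They increase with $\lambda$, by (6).

They are also open in $Z_R$. Indeed, $W_\lambda$ is the union over $\beta\in\mathbb R^{j-1}$ of the sets where $y+\lambda u_j-\sum_{i<j}\beta_iu_i\in\operatorname{ri}K$, and this expression is continuous with values in $\operatorname{aff}K$. By compactness, $W_{\lambda_R}=Z_R$ for some $\lambda_R$.

Choose a growth function $\varphi_j\ge\varphi_{j+1}$ such that $\varphi_j\ge\lambda_R$ on $[R-1,R]$ for each $R$. Then (7) holds. The case $j=1$ is the assertion. ■

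**Theorem 3.4** *Let $K\subseteq\mathbb R^n$ be convex, $x\in\operatorname{ri}K$ and $U\in(\mathbb R^n)^k$. The following are equivalent.*

(a) *$U$ is a chain of $K$.*

(b) *$u_j\in(K+L_{j-1})^\infty$ for $j=1,\dots,k$.*

(c) *For each $y\in\operatorname{bar}K$, the first nonzero term of $\langle y,u_1\rangle,\dots,\langle y,u_k\rangle$, if there is one, is negative.*

(d) *There is a growth function $\varphi$ such that $x+Ut\in\operatorname{ri}K$ whenever $t_k\ge0$ and $t_j\ge\varphi(t_{j+1})$ for $j<k$.*

**Proof.** The implications (a) ⇒ (b), (b) ⇒ (d) and (d) ⇒ (a) follow from Proposition 3.1(a), Lemma 3.3 and Proposition 3.1(b), respectively. Since $\operatorname{bar}(K+L_{j-1})=\operatorname{bar}K\cap L_{j-1}^\perp$, taking polars gives (b) ⇔ (c). ■

In particular, if $(u_1,\dots,u_{k-1})$ is a chain, then $K^{\infty k}[u_1,\dots,u_{k-1}]$ is the closed convex cone $(K+L_{k-1})^\infty$. For $k=2$ we recover (1) and the description of $K^{\infty2}[u]$ in [4, Proposition 3.7].

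The function $\varphi$ in (d) depends on the chain. We now decide when this dependence can be confined to a constant.

**Theorem 3.5** *Let $K$ be convex, $x\in\operatorname{ri}K$, and let $\mathcal A$ be a set of chains of order $k$. The following are equivalent.*

(a) *One growth function controls every member of $\mathcal A$.*

(b) *$\mathcal A$ is contained in an $F_\sigma$ subset of $(\mathbb R^n)^k$ consisting of chains of $K$.*

*In particular, one growth function controls all chains of order $k$ if and only if they form an $F_\sigma$ set.*

**Proof.** (a) ⇒ (b). Let $\varphi$ be as in (a). For each integer $C\ge1$, the set

$$\mathcal A_C=\{U:\ x+Ut\in\overline K\ \text{ for all } t\in H(\varphi,C)\}$$

is closed. It consists of chains by Proposition 3.1(b). The sets $\mathcal A_C$ cover $\mathcal A$.

(b) ⇒ (a). Cover $\mathcal A$ by compact sets of chains $\mathcal B_1,\mathcal B_2,\dots$, and let $\varphi_i$ be given by Lemma 3.3 for $\mathcal B_i$. The locally finite sum

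$$\varphi(s)=s+\sum_{i\ge1}\min\{1,\max\{0,s-i+1\}\}\,\varphi_i(s)$$

is a growth function, and $\varphi\ge\varphi_i$ on $[i,+\infty[$. If $t\in H(\varphi,i)$, then all coordinates of $t$ are at least $i$, so $t_j\ge\varphi_i(t_{j+1})$ for $j<k$. Thus $\varphi$ controls each member of $\mathcal B_i$, with $C=i$. ■

The criterion can fail already in the setting of (1).

**Example 3.6** Let $\{e_i\}_{i\ge1}$ be dense in the unit circle, and let

$$K=\{(y,z)\in\mathbb R^2\times\mathbb R:\ z\ge\langle y,e_i\rangle-i\ \text{ for all } i\}.$$

This set is closed and convex, and $x=0$ is an interior point. For a unit vector $e$, take $u=(e,1)$ and $v=(0,-1)$. Then $tu+sv\in K$ if and only if

$$t(1-\langle e,e_i\rangle)\ge s-i\quad\text{for all } i.$$

By (1), $(u,v)$ is a chain exactly when $e\notin\{e_i\}$. By Baire's theorem, the complement of a countable dense subset of the circle is not $F_\sigma$. Since $(u,v)$ depends continuously on $e$, the chains of order two do not form an $F_\sigma$ set. Hence no growth function, however fast, controls them all.

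Chains can be lifted through linear maps, at the cost of increasing their order.

**Proposition 3.7** *Let $K'$ be convex, $A$ linear, and $(u_1,\dots,u_k)$ a chain of $K=AK'$. Then there are a chain $(u'_1,\dots,u'_{k'})$ of $K'$ and indices $i_1<\dots<i_k=k'$ such that $Au'_{i_j}=u_j$ for all $j$, and $Au'_i=0$ for all other $i$.*

**Proof.** Suppose that $u_1,\dots,u_{j-1}$ have been lifted in this way to a possibly empty chain of $K'$. Let $L'$ be its span, so that $AL'=L_{j-1}$.

If $(K'+L')^\infty\cap\ker A$ contains a vector outside $L'$, append it to the chain, as Theorem 3.4 permits. This increases $\dim L'$. After finitely many steps we thus have $(K'+L')^\infty\cap\ker A\subseteq L'$.

By [11, Theorem 9.1], a convex set $S$ satisfies $(AS)^\infty=A(S^\infty)$ provided that $S^\infty\cap\ker A\subseteq-S^\infty$. Hence

$$u_j\in(K+L_{j-1})^\infty=A\big((K'+L')^\infty\big).$$

We append a preimage of $u_j$ lying in $(K'+L')^\infty$, and continue. ■

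### 3.3 The case of convex sets with algebraic boundary

Theorem 3.4 places in $K$ a region whose size is unknown. A connectedness argument enlarges it to an explicit one.

**Lemma 3.8** *Let $K$ be convex and bounded by a family $\mathcal P$. Let $x'\in\operatorname{ri}K$ be a point at which no member of $\mathcal P$ vanishes, and let $U$ be a chain. For each $p\in\mathcal P$, fix an upper bound for its degree and form the conditions (5) for $q(t)=p(x'+Ut)$. If $C$ is large enough, then $x'+Ut\in\operatorname{ri}K$ for every positive $t$ satisfying all these conditions.*

**Proof.** Each $q$ is nonzero, since $q(0)\ne0$. Take $C$ as in Lemma 3.2 for all of them, and let $\Omega$ be the set of positive $t$ satisfying the conditions. In the coordinates $\log\rho_j$ this set is convex, so it is connected. Thus $x'+U\Omega$ is a connected subset of $\operatorname{aff}K$ which misses the relative boundary of $K$.

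Each condition in (5) is a lower bound for some $t_j$ in terms of $t_{j+1},\dots,t_k$. Choosing $t_k,\dots,t_1$ successively large, we find a point of $\Omega$ which also satisfies the inequalities of Theorem 3.4(d) for the base point $x'$. Hence $x'+U\Omega$ meets $\operatorname{ri}K$, and so it is contained in $\operatorname{ri}K$. ■

Such a point $x'$ always exists, because $\operatorname{ri}K$ is open in $\operatorname{aff}K$. We first allow any number of polynomials of degree at most $d$.

**Proposition 3.9** *Let $K$ be convex and bounded by polynomials of degree at most $d$, where $d\ge1$, and let $x\in\operatorname{ri}K$. Then $U$ is a chain if and only if there is $C\ge1$ such that*

$$x+Ut\in\operatorname{ri}K\quad\text{whenever } t_k\ge C \text{ and } t_j\ge Ct_{j+1}^d\ \ (j<k). \tag{8}$$

*The exponent $d$ cannot be lowered for any $j$.*

**Proof.** Sufficiency follows from Proposition 3.1(b). Let $U$ be a chain, and take $x'$ and $C$ as in Lemma 3.8. The inequalities in (8) say that $\rho_j\ge C\prod_{l>j}\rho_l^{d-1}$ for all $j$. They imply (5), because $m_l\le d-1$ when $l>j$ and $a_j\ge1$. This proves (8) at $x'$. By (4), it holds at $x$ with the constant $C\theta^{1-d}$.

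For optimality, take $K=\{y\in\mathbb R^k:\ y_k\ge0,\ y_j\ge y_{j+1}^d\text{ for } j<k\}$. The standard basis is a chain of this convex set. If $t\ge0$ and $x+t\in K$, then $x_j+t_j\ge t_{j+1}^d$. ■

Thus for these sets the threshold in (1) is $O(s^d)$. At order $k$, Proposition 3.9 produces curves of degree $d^{k-1}$, which is unbounded in $k$ when $d\ge2$. If the total degree is fixed instead, the degree of the curve stays bounded.

**Theorem 3.10** *Let $K\subseteq\mathbb R^n$ be a convex set of degree at most $d$, let $x\in\operatorname{ri}K$ and $U\in(\mathbb R^n)^k$. The following are equivalent.*

(a) *$U$ is a chain of $K$.*

(b) *There are integers $D(d,k)\ge w_1\ge\dots\ge w_k=1$ with the following property. For every $M\ge1$ there are numbers $c_1,\dots,c_k$, with $c_k\ge M$ and $c_j\ge Mc_{j+1}$ for $j<k$, such that*

$$x+\sum_{j=1}^kc_js^{w_j}u_j\in\operatorname{ri}K\qquad\text{for all } s\ge1.$$

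**Proof.** (b) ⇒ (a). Take $s=1$ and use Proposition 3.1(b).

(a) ⇒ (b). Let $p$, of degree at most $d$, and finitely many affine functions bound $K$. Take $x'$ and $C$ as in Lemma 3.8, using the degree bound $1$ for the affine functions, and take $\theta$ as in (4). For an affine function, the second condition in (5) reduces to the first. So we only need to satisfy (5) for $q(t)=p(x'+Ut)$. Let $a$ and $m_l$ be as in Lemma 3.2 for this polynomial, and note that $d\ge m_1\ge\dots\ge m_k\ge0$.

Define $g_k=1$ and, successively for $j=k-1,\dots,1$,

$$g_j=\sum_{l>j}m_lg_l\ \text{ if } a_j\ge1,\qquad g_j=0\ \text{ if } a_j=0.$$

Put $w_j=g_j+\dots+g_k$. These are integers with $w_1\ge\dots\ge w_k=1$.

Given $M\ge1$, let $\kappa_k=\max\{C,M/\theta\}$, and let $\kappa_j=\kappa_k(\kappa_{j+1}\cdots\kappa_k)^d$ for $j<k$. For every $s\ge1$, the ratios $\rho_j=\kappa_js^{g_j}$ satisfy (5). They correspond to $t_j=\kappa_j\cdots\kappa_k\,s^{w_j}$. By Lemma 3.8 and (4), the curve in (b) lies in $\operatorname{ri}K$ if we take $c_j=\theta\kappa_j\cdots\kappa_k$. These coefficients satisfy the required inequalities.

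It remains to bound $w_1$. Let $j_1<\dots<j_\nu$ be the indices $j<k$ with $a_j\ge1$. If $\nu=0$, then $w_1=1$. Otherwise $m_{j_i}\le d-i$ for each $i$, and in particular $\nu\le d$. From the definition of the $g_j$,

$$g_{j_\nu}=m_k\le d-\nu,\qquad g_{j_i}=(m_{j_{i+1}}+1)\,g_{j_{i+1}}\le(d-i)\,g_{j_{i+1}}\quad(i<\nu).$$

Consequently $g_{j_i}\le(d-i)(d-i-1)\cdots(d-\nu)$. If $\nu=d$, all these products vanish and $w_1=1$. If $\nu<d$, then

$$w_1=1+\sum_{i=1}^\nu g_{j_i}\le1+\sum_{i=1}^\nu\frac{(d-i)!}{(d-\nu-1)!}=D(d,\nu+1)\le D(d,k),$$

since $\nu+1\le k$. ■

Systems of Khachiyan type, $y_j\ge y_{j+1}^{d_j}$ with $\sum_j d_j=d$, only force the degree $\prod_j d_j$, which is at most exponential in $d$. To attain (2), we nest the inequalities inside a single polynomial.

**Proposition 3.11** *Let $2\le k\le d$. Define polynomials on $\mathbb R^k$ by*

$$p_k=1,\qquad p_j=y_j\,p_{j+1}-y_{j+1}^{\,d-j+1}\quad(j=k-1,\dots,1),$$

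*and let $K_{d,k}=\{y:\ y_k>0,\ p_j(y)>0\text{ for all } j<k\}$. Then $K_{d,k}$ is convex of degree at most $d$, the standard basis is one of its chains, and*

$$y_1\ge y_k^{D(d,k)}\qquad\text{for all } y\in K_{d,k}. \tag{9}$$

*Consequently, the bound in Theorem 3.10 is optimal for all $d$ and $k$.*

**Proof.** Put $S_k=\{y:y_k>0\}$ and $S_j=\{y\in S_{j+1}:p_j(y)>0\}$, so that $S_1=K_{d,k}$. On $S_{j+1}$ define $b_j=p_j/p_{j+1}$. Then $p_{j+1}=b_{j+1}\cdots b_{k-1}$ there, and

$$b_j=y_j-\frac{y_{j+1}^{\,d-j+1}}{b_{j+1}\cdots b_{k-1}}. \tag{10}$$

Downward induction shows that $y_k>0$ and $0<b_i\le y_i$ on $S_j$, for $j\le i<k$.

We first prove convexity. If $e\ge h+1$, the function $F(\eta,\beta)=\eta^e/(\beta_1\cdots\beta_h)$ is convex on the positive orthant. Indeed, its epigraph is given by $\eta\le(z\beta_1\cdots\beta_h)^{1/e}$, and the right-hand side is concave. Moreover, $F$ is nonincreasing in each $\beta_i$.

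Suppose that $S_{j+1}$ is convex and that $b_{j+1},\dots,b_{k-1}$ are concave on it. In (10) we have $e=d-j+1$ and $h=k-1-j$, so $e\ge h+1$. Hence $b_j$ is concave on $S_{j+1}$, and $S_j=\{y\in S_{j+1}:b_j(y)>0\}$ is convex. By induction, $K_{d,k}$ is convex.

Next, let $y$ be a boundary point of the open set $K_{d,k}$ with $y_k\ne0$. All the numbers $y_j$ and $p_j(y)$ are nonnegative, and $p_j(y)=0$ for some $j<k$. If $j\ge2$, then

$$0\le p_{j-1}(y)=-y_j^{\,d-j+2}\le0,$$

so $p_{j-1}(y)=0$ as well. Repeating the argument gives $p_1(y)=0$. Since $\deg p_j\le d-j+1$, the set has degree at most $d$.

By (10), we obtain points of $K_{d,k}$ by choosing $y_k,\dots,y_1$ successively large. So the standard basis is a chain, by Proposition 3.1(b).

To prove (9), let $y\in K_{d,k}$, and put $\rho_j=y_j/y_{j+1}$ for $j<k$ and $\rho_k=y_k$. From (10), $b_j>0$ and $b_i\le y_i$, we obtain

$$\rho_j\ge\frac{y_{j+1}^{\,d-j}}{y_{j+1}\cdots y_{k-1}}=\rho_k^{\,d-k+1}\prod_{l=j+1}^{k-1}\rho_l^{\,d-l}\qquad(j<k).$$

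The numbers $\gamma_l=(d-l)!/(d-k)!$ satisfy $\gamma_k=1$, $\gamma_{k-1}=d-k+1$ and $(d-l)\gamma_l=\gamma_{l-1}-\gamma_l$. Downward induction and telescoping therefore give $\rho_j\ge y_k^{\gamma_j}$ for all $j$. Multiplying these inequalities yields (9).

By (9), a polynomial curve in $K_{d,k}$ along which $y_k$ grows linearly has degree at least $D(d,k)$. For $k>d\ge2$, use $\mathbb R^{k-d}\times K_{d,d}$ with its standard basis. If $k=1$ or $d=1$, the bound equals $1$ and there is nothing to prove. ■

**Remark 3.12** For $k=d$, the condition $y_k>0$ may be dropped, since $b_{d-1}=y_{d-1}-y_d^2$ is concave everywhere. Thus $D(d,d)$ is attained by a set whose whole boundary lies in one hypersurface of degree $d$. For $d=4$ this hypersurface is

$$y_1\big(y_2(y_3-y_4^2)-y_3^3\big)=y_2^4,$$

and the set forces $y_1\ge y_4^{10}$.

Since $D(d,d)$ does not depend on the order, the bound survives linear maps, even though these may increase the degree of a set.

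**Corollary 3.13** *Let $K'$ be a convex set of degree at most $d$.*

(a) *Theorem 3.10 holds for every linear image $K$ of $K'$, with $D(d,d)$ in place of $D(d,k)$.*

(b) *If a linear function $\ell$ is unbounded above on $K'$, there is a polynomial curve $z(s)$ of degree at most $D(d,d)$ such that $z(s)\in K'$ and $\ell(z(s))=c_0+cs$ for $s\ge1$, with $c>0$.*

**Proof.** (a) Write $K=AK'$ and $x=Ax'$ with $x'\in\operatorname{ri}K'$. Lift a given chain by Proposition 3.7, apply Theorem 3.10 at $x'$, and map the curve by $A$. The terms in $\ker A$ disappear, and the last exponent is still $1$. The converse follows from Proposition 3.1(b).

(b) The number $1$ is a chain of order one of the interval $\ell(K')$. Lift it through $\ell$ by Proposition 3.7, and apply Theorem 3.10. ■

## 4 Higher order asymptotic functions

We now apply the preceding results to epigraphs. Throughout this section, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and convex. Lower semicontinuity is not assumed.

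### 4.1 A single limit formula

Given $u_1,\dots,u_k$, define recursively $\alpha_j=f^{\infty j}(u_1,\dots,u_{j-1};u_j)$ by

$$\alpha_j=\inf\big\{\alpha\in\mathbb R:\ (u_j,\alpha)\in(\operatorname{epi}f)^{\infty j}[(u_1,\alpha_1),\dots,(u_{j-1},\alpha_{j-1})]\big\},$$

as long as $\alpha_1,\dots,\alpha_{j-1}$ are finite. By Theorem 3.4 and induction, the cone in this formula is closed and convex and contains $(0,1)$. Hence it contains $(u_j,\alpha)$ exactly for the real numbers $\alpha\ge\alpha_j$.

For $j=1,2$ we obtain the functions $f^\infty$ and $f^{\infty2}$ of [4]. In [4, Proposition 4.10], the latter is expressed as an iterated limit. The next result gives a single limit at every order.

**Proposition 4.1** *Let $x\in\operatorname{ri}\operatorname{dom}f$, and suppose that $\alpha_1,\dots,\alpha_{k-1}$ are finite. There is a growth function $\varphi$ such that*

$$f^{\infty k}(u_1,\dots,u_{k-1};u_k)=\lim_{r\to\infty}\frac{f(x+Ut^r)-\sum_{j<k}t_j^r\alpha_j}{t_k^r} \tag{11}$$

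*for every sequence of positive vectors $t^r$ with $t_k^r\to+\infty$ and $t_j^r/\varphi(t_{j+1}^r)\to+\infty$ for $j<k$. If $\operatorname{epi}f$ is bounded by polynomials of degree at most $d$, where $d\ge1$, one can take $\varphi(s)=(1+s)^d$.*

**Proof.** Denote the quotient in (11) by $Q_r$, and put

$$U_\alpha=\big((u_1,\alpha_1),\dots,(u_{k-1},\alpha_{k-1}),(u_k,\alpha)\big).$$

The point $(x,f(x)+1)$ belongs to $\operatorname{ri}\operatorname{epi}f$ by [11, Lemma 7.3]. The chains $U_\alpha$ with rational $\alpha\ge\alpha_k$ form a countable set. By Theorem 3.5, one growth function $\varphi$ controls them all at this base point. In the algebraic case, $\varphi(s)=(1+s)^d$ does so by Proposition 3.9.

For each such $\alpha$ and all large $r$, we then have

$$f(x+Ut^r)\le f(x)+1+\sum_{j<k}t_j^r\alpha_j+t_k^r\alpha.$$

Hence $\limsup Q_r\le\alpha_k$.

Conversely, suppose that $Q_r\le\alpha\in\mathbb R$ along a subsequence. Then $(x,0)+U_\alpha t^r\in\operatorname{epi}f$ along that subsequence. By Proposition 3.1(b), $U_\alpha$ is a chain, so $\alpha_k\le\alpha$. Thus $\liminf Q_r\ge\alpha_k$. ■

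### 4.2 The case of epigraphs of finite degree

Put $\mu(R)=\inf\{f(y):\|y\|\le R\}$. The next result bounds how far one must go to approach the infimum of $f$. The exponents do not depend on the number of variables.

**Proposition 4.2** *Let $d\ge2$ and $D=0!+1!+\dots+(d-1)!$. Suppose that $\operatorname{epi}f$ is a linear image of a convex set of degree at most $d$.*

(a) *If $\inf f=-\infty$, there is $c>0$ such that $\mu(R)\le-cR^{1/D}$ for all large $R$.*

(b) *If $\inf f$ is finite, there is $C>0$ such that $\mu(R)-\inf f\le CR^{-1/(D-1)}$ for all large $R$.*

*Both exponents are optimal for every $d\ge2$.*

**Proof.** Write $\operatorname{epi}f=AK$ with $K$ of degree at most $d$, and let $-\ell(z)$ be the last coordinate of $Az$. Then $\sigma:=\sup_K\ell=-\inf f$.

(a) Corollary 3.13(b) provides points $y(s)$ with $\|y(s)\|=O(s^D)$ and $f(y(s))\le-c_0-cs$, where $c>0$. Take $s$ to be a small fixed multiple of $R^{1/D}$.

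(b) Consider the convex set

$$S=\{(z,\tau):\ \tau>0,\ z/\tau\in K,\ \sigma\tau-\ell(z)\le1\}.$$

Its affine hull is the linear span of $K\times\{1\}$. At each of its relative boundary points, either $\tau=0$, or $\sigma\tau-\ell(z)=1$, or $z/\tau$ is a relative boundary point of $K$. Homogenizing the polynomials that bound $K$, we see that $S$ has degree at most $d$.

By the definition of $\sigma$, the coordinate $\tau$ is unbounded above on $S$. Corollary 3.13(b) gives a polynomial curve $(z(s),\tau(s))$ in $S$, of degree at most $D$, with $\tau(s)=c_0+cs$ and $c>0$. The points $z(s)/\tau(s)\in K$ have norm $O(s^{D-1})$, and

$$\sigma-\ell\big(z(s)/\tau(s)\big)\le1/\tau(s)=O(1/s).$$

Applying $A$ and taking $s$ to be a small fixed multiple of $R^{1/(D-1)}$, we obtain (b).

For optimality in (a), let $f(y)=-y_d$ on $K_{d,d}$, and $f=+\infty$ elsewhere. Its epigraph has degree at most $d$, and $\inf f=-\infty$. By (9), $\mu(R)\ge-R^{1/D}$.

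For optimality in (b), use the projective involution $\pi(y)=(y_1,\dots,y_{d-1},1)/y_d$ of the half-space $\{y_d>0\}$. The set $\pi(K_{d,d})$ is convex. It is bounded by $z_d^{\,d}\,p_1(\pi(z))$ and $z_d$, so it has degree at most $d$. By (9), its points satisfy $z_1\ge z_d^{\,1-D}$. Let $f(z)=z_d$ on this set, and $f=+\infty$ elsewhere. Then $\operatorname{epi}f$ has degree at most $d$, $\inf f=0$, and $\mu(R)\ge R^{-1/(D-1)}$. ■

**Conclusions.** The characterization of second order asymptotic directions of convex sets holds at every order and has a quantitative form. For general convex sets, the existence of a common growth function is decided by an $F_\sigma$ condition. For convex sets of degree at most $d$, half-lines are replaced by polynomial curves, and the optimal degree at order $k$ is $D(d,k)$. The multiplicative constants in our estimates depend on the data, and we have not attempted to bound them.
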